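\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title[Distance from the Markov property]
{Distance from the Markov property of eigenvalue processes
analogous to Dyson's model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60J65, 62M02}
\keywords{non-Markov property, eigenvalue process, Dyson's model,
total variation distance, detection threshold}

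\begin{document}
\begin{abstract}
Multiply the off-diagonal variances of Dyson's real symmetric or complex
Hermitian Brownian matrix of size $N$, started from zero, by a fixed
positive number $c\neq1$. It is shown that the eigenvalues at any
$n\ge3$ deterministic times are within total variation distance
$O(n/N^2)$ of a Markov chain, and that the order $\min\{1,n/N^2\}$ is
attained at suitable times.
\end{abstract}
\maketitle

\section{Introduction}

Dyson \cite{Dys} found that the eigenvalues of a conjugation invariant
Brownian matrix form a diffusion. His matrix is the case $c=1$ of the
self-adjoint $N\times N$ process $\Xi^c$ with entries
\[
\Xi^c_{ii}(t)=B_{ii}(t),\qquad
\Xi^c_{ij}(t)=\sqrt{c/2}\,B_{ij}(t)\quad(i<j).
\]
Here the $B_{ij}$, $i\le j$, are independent Brownian motions started
from $0$. The diagonal ones are standard real. The others are all
standard real ($\beta=1$), or all complex with independent standard real
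and imaginary parts ($\beta=2$). Let $\Lambda^c(t)\in\bR^N$ be the vector
of ordered eigenvalues of $\Xi^c(t)$.

Fukushima, Tanida and Yano \cite{FTY} showed that, for $N=2$, the process
$\Lambda^c$ is not Markov unless $c\in\{0,1\}$. They found the
obstruction in its law at three times. How far can this be strengthened?
In particular, can a violation of the Markov property of fixed size be
seen at a few times when the matrix is large? We show that at least a
constant multiple of $N^2$ times are needed, wherever they are placed,
and that this order is sharp.

Write $d(P,Q)=\sup_A|P(A)-Q(A)|$. For deterministic times
$\mathbf t=(0<t_1<\dots<t_n)$, let $P_{\mathbf t}$ be the law of
$(\Lambda^c(t_1),\dots,\Lambda^c(t_n))$. Put
\[
\cD_N(n)=\sup_{\mathbf t}\ \inf_Q\ d(P_{\mathbf t},Q),
\]
where $Q$ runs over the laws of all Markov chains of length $n$ in
$\bR^N$, time-homogeneous or not.

\begin{Thm}\label{main}
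Let $\beta\in\{1,2\}$, $c>0$ and $c\ne1$. There is $C=C(c)$ such that,
for all $N\ge2$ and $n\ge3$,
\[
C^{-1}\min\{1,n/N^2\}\le \cD_N(n)\le C\min\{1,n/N^2\}.
\]
Moreover, $\cD_N(n)\to1$ if $N\to\infty$ and $n/N^2\to\infty$.
\end{Thm}

Thus the three-time obstruction of \cite{FTY} is present for every $N$,
and its greatest size is of exact order $N^{-2}$.

Theorem \ref{main} will be deduced from two more explicit statements.
Let $P^*_{\mathbf t}$ be the Markov law whose consecutive pairs are
distributed as under $P_{\mathbf t}$, and let
$H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{Thm}\label{upper}
Let $\beta\in\{1,2\}$ and $c>0$. For all $N\ge2$, $n\ge3$ and
$\mathbf t$, we have $H(P_{\mathbf t},P^*_{\mathbf t})\le C(c)\,n/N^2$.
\end{Thm}

Since $d\le H$ and $H^2$ is subadditive over products, even $r$
independent runs cannot distinguish $P_{\mathbf t}$ from
$P_{\mathbf t}^*$ when $rn^2=o(N^4)$.

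For the other direction, let $P_{m,h}$ be the law of $\Lambda^c$ at the
times $1+jh$, $|j|\le m$. Let $P^\perp_{m,h}$ have the same marginals on
$\{j\le0\}$ and on $\{j\ge0\}$, but make these two parts conditionally
independent given $\Lambda^c(1)$. Set
$\delta_N(m)=\liminf_{h\downarrow0}d(P_{m,h},P^\perp_{m,h})$.

\begin{Thm}\label{lower}
Let $\beta\in\{1,2\}$, $c>0$ and $c\ne1$. For all $N\ge2$ and $m\ge1$,
we have $\delta_N(m)\ge C(c)^{-1}\min\{1,m/N^2\}$. Moreover,
$\delta_N(m)\to1$ if $N\to\infty$ and $m/N^2\to\infty$.
\end{Thm}

The times in Theorem \ref{lower} are clustered. We do not claim that
Theorem \ref{upper} is sharp for times spread evenly over a fixed
interval.

The earlier results that we know are qualitative. Katori and Tanemura
\cite{KT} note that the stochastic equations for the eigenvalues of a
general matrix process involve its eigenvectors. Adler, Nordenstam and
van Moerbeke \cite{ANM} prove that the spectra of three consecutive minors
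of Dyson's matrix are not jointly Markov. Perruchaud \cite{Per} proves
that the eigenvalues of kinetic Brownian motion, together with their
velocities, are Markov only for $N=2$.

The difficulty in Theorem \ref{upper} is that information about the
eigenvectors accumulates over many observations with arbitrary spacings.
We use a truncated second moment and reduce it to a single time step, by
a weighted form of the known bound on the number of walks in a graph by
powers of the degrees (see \cite{FG}). Three other ideas are borrowed.
Lemma \ref{regular} adapts the proof of the matrix Khintchine inequality
by integration by parts (see \cite{Tro}). The log-concave mixture in
Lemma \ref{mixture} follows Bauerschmidt and Bodineau \cite{BB}. The
statistic in Section 5 is a two-sample form of that of Cai and Ma
\cite{CM}.

\section{Distance of the eigenvalue processes from Markov chains}

If $P,Q$ are two laws of a pair $(x,y)$, the triangle inequality gives
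\begin{equation}\label{cond}
\int d\bigl(P(\cdot|x),Q(\cdot|x)\bigr)P(dx)\le2d(P,Q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}, assuming Theorems
\ref{upper} and \ref{lower}]
The upper bound follows from $d\le H$. A subsequence of a Markov chain is
Markov, so $\cD_N$ is nondecreasing and we may take $n=2m+1$.

Write $P=P_{m,h}$ and let $Q$ be Markov. Each of $Q$ and $P^\perp$ is a
product of three factors: the law of the present, and the conditional
laws of the past and of the future given the present. By \eqref{cond},
replacing the last factor of $P^\perp$ by that of $Q$ costs at most
$2d(P,Q)$. Replacing the first two then costs at most $d(P,Q)$. Hence
$d(P,P^\perp)\le4d(P,Q)$, so $\cD_N(2m+1)\ge\delta_N(m)/4$.

Suppose now that $d(P,P^\perp)\ge1-\eps$. Choose $E$ with
$P(E)\ge1-\eps$ and $P^\perp(E)\le\eps$. Given probability measures $p,q$
and $L>1$, we have $q\le Lp$ outside a set of $p$-measure at most $1/L$.
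Applied to the three factors, this gives a set $A$ with $P(A^c)\le3/L$ on
which $Q\le L^3P^\perp$. Testing on $E\cap A$ yields
$d(P,Q)\ge1-\eps-3/L-L^3\eps$. The choice $L=\eps^{-1/4}$ proves the last
assertion.
\end{proof}

\section{Conditional law of the eigenvectors}

This section collects estimates used in both remaining proofs. Unless
stated otherwise, $N$ is large. We write $|\cdot|$ for Hilbert space and
Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and
$\|\cdot\|_p$ for Schatten norms. A nonnegative random variable is
\emph{negligible} if its mean is $O(N^{-q})$ for every $q$, and an event
is negligible if its indicator is.

Let $\cH$ be the space of self-adjoint matrices with inner product
$\tr(xy)$, and let $\pi$ be the projection onto diagonal matrices. Let
$\gamma_\kappa$ be the centered Gaussian law on $\cH$ with covariance
$I+\kappa\pi$. Then $\Xi^c(t)/\sqrt{ct}$ has law $\gamma_\kappa$ with
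$\kappa=1/c-1$. All estimates in this section are uniform for $\kappa$ in
compact subsets of $(-1,\infty)$.

Let $\sG=SO(N)$ if $\beta=1$ and $\sG=SU(N)$ if $\beta=2$. We identify
vectors with diagonal matrices. For $X\sim\gamma_\kappa$ write
$X=U\lambda U^*$, where $\lambda=\lambda(X)$ is the ordered spectrum and
$U\in\sG$ is uniform among the possible choices. The law of $U$ given
$\lambda$ is
\[
\mu_\lambda(dU)\propto
\exp\Bigl(\frac\alpha2|\pi(U\lambda U^*)|^2\Bigr)dU,
\qquad \alpha=\frac{\kappa}{1+\kappa}.
\]
A prime on a random object, as in $U'$ or $X'$, denotes a copy that is
conditionally independent given $\lambda$.

Give $\sG$ the Hilbert--Schmidt metric. For $B$ in its Lie algebra put
$\partial_Bf(U)=\frac{d}{ds}f(e^{sB}U)|_{s=0}$, and let $Df$ be the map
$B\mapsto\partial_Bf$. Gradients are regarded as elements of the Lie
algebra. We call a probability measure $\mu\propto e^\phi dU$ a
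\emph{weak tilt} if $\phi$ is smooth and
\[
\|\nabla\phi\|\le N^{9/16},\qquad \partial_B^2\phi\le N^{9/16}|B|^2.
\]
The Ricci curvature of $\sG$ is at least $(N-2)/4$
\cite[Appendix F]{AGZ}, so $\mathrm{Ric}-\nabla^2\phi\ge N/5$.
Bakry--\'Emery theory \cite{BGL} then gives
\begin{equation}\label{BE}
\Var_\mu f\le\frac5N\,\mu|\nabla f|^2,\qquad
\mu(g>\mu g+r)\le e^{-Nr^2/10}
\end{equation}
for Lipschitz $f$ and $1$-Lipschitz $g$. The Talagrand and logarithmic
Sobolev inequalities for Haar measure \cite{BGL} bound the Wasserstein
distance:
\begin{equation}\label{W2}
W_2(\mu,dU)^2\le25N^{-2}\mu|\nabla\phi|^2\le25N^{1/8}.
\end{equation}
If $f(U)=\tr(Z_1UZ_2U^*)$ with $Z_1,Z_2\in\cH$ and $\tr Z_1=0$, then
$\Delta f=-\beta Nf$. For such $f$ and any smooth $g$, integration by
parts gives
\begin{equation}\label{IBP}
\beta N\mu(fg)=\mu\ip{\nabla f}{\nabla g}+\mu(g\,\partial_bf),
\qquad b=\nabla\phi.
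\end{equation}

Let $J$ be the matrix with all entries $1/N$. For $U=(u_{ik})$ set
\[
\Theta=(|u_{ik}|^2),\qquad M=\Theta-J,\qquad
S=M^TM=\Theta^T\Theta-J,
\]
and $q_i=\sum_k\Theta_{ik}^2$. We call $U$ \emph{regular} if
$\max_iq_i\le C_0/N$ and $\|M\|_8\le C_0N^{-3/8}$, where $C_0$ is a large
absolute constant.

\begin{Lem}\label{regular}
The event that $U$ is not regular is negligible, uniformly over weak
tilts. For regular $U$ and $V$,
\begin{gather}
\|S(U)\|_4\le CN^{-3/4},\qquad |S(U)|\le CN^{-1/2},\label{S1}\\
\|DS(U)\|\le CN^{-5/8},\qquad
|S(U)-S(V)|\le CN^{-5/8}|U-V|,\label{S2}\\
\|DS(U)\|_4^2\le C/N.\label{S3}
\end{gather}
\end{Lem}

\begin{proof}
We have $\partial_BM_{ik}=2\operatorname{Re}(\bar u_{ik}(BU)_{ik})$.
Apply \eqref{IBP} to $f=M_{ik}$ and $g=\Theta_{ik}$, and sum over $k$:
\[
\beta(N\mu q_i-1)\le4+2\mu\sum_k\Theta_{ik}^{3/2}|(bU)_{ik}|
\le4+2N^{9/16}(\mu q_i)^{3/4}.
\]
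It follows that $\mu q_i\le C/N$.

Put $\cM=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ and
let $B$ run over an orthonormal basis. For $x\in\bR^N$,
\[
\sum_B|x^T\partial_BM|^2=\sum_k\Bigl|\nabla\sum_ix_i\Theta_{ik}\Bigr|^2
\le4\sum_{i,k}x_i^2\Theta_{ik}=4|x|^2 .
\]
The same holds for $M^T$, so $\sum_B(\partial_B\cM)^2\le4I$. For
symmetric $A$ and $0\le j\le6$, the arithmetic-geometric mean inequality
in an eigenbasis of $\cM$ gives
$\tr(A\cM^jA\cM^{6-j})\le\tr(A^2\cM^6)$. Applying \eqref{IBP} to the
entries of $\cM$ and $\cM^7$, we obtain
\[
\beta N\mu\tr\cM^8\le28\,\mu\tr\cM^6+\mu\tr(\cM^7\partial_b\cM).
\]
The operator norm is submultiplicative for entrywise products, so
$\|\partial_bM\|\le2\|b\|$. Also
$|\partial_bM|^2\le4\|b\|^2\sum_i\sqrt{q_i}$. Hence
$\mu\|\partial_b\cM\|_8^8\le CN^{9/2}N^{1/2}$. By H\"older's inequality,
$z=(\mu\tr\cM^8)^{1/8}$ satisfies
$Nz^8\le CN^{1/4}z^6+CN^{5/8}z^7$, and so $z\le CN^{-3/8}$. The functions
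$q_i^{1/4}$ and $\|M\|_8/2$ are $1$-Lipschitz. The first assertion now
follows from \eqref{BE} with $r=N^{-3/8}$.

The bounds \eqref{S1} follow from $\|S\|_4=\|M\|_8^2$. The bounds
\eqref{S2} follow from $\|M\|\le CN^{-3/8}$ and
$\max|u_{ik}|\le CN^{-1/4}$. For \eqref{S3}, write
$\partial_BM_{ik}=2|u_{ik}|w_{ik}$, where $B\mapsto w$ is a linear
contraction. Let $w_k$ be the $k$th column of $w$, and let
$L_k=\diag(|u_{ik}|)_i$. Then
$|\partial_BS|^2\le16\sum_k|M^TL_kw_k|^2$. Therefore
\[
\|DS\|_4^4\le256\sum_k|L_kMM^TL_k|^2
=256\sum_{i,j}(\Theta\Theta^T)_{ij}(MM^T)_{ij}^2 .
\]
The right side is at most $256\,|S|^2\max_iq_i\le CN^{-2}$.
\end{proof}

For irregular $U$, the norms of $S$ and $DS$ are still bounded by a power
of $N$. We use this without comment when taking expectations.

Call $\lambda$ \emph{typical} if $\|\lambda\|\le C\sqrt N$,
$|\tr\lambda|\le N$ and $|\tr\lambda^2-\beta N^2/2|\le N^{3/2}$. For large
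$C$, the complementary event is negligible by standard Gaussian tail
bounds.

\begin{Lem}\label{mixture}
For typical $\lambda$ there are probability measures $\tilde\mu_\lambda$,
with $d(\mu_\lambda,\tilde\mu_\lambda)$ negligible, of the following
form.
\begin{enumerate}
\item If $\kappa\le0$, then $\tilde\mu_\lambda$ is a weak tilt.
\item If $\kappa>0$, then
$\tilde\mu_\lambda=\int\mu_{\lambda,y}\,e^{-\Phi(y)}dy$, where $y$ ranges
over a cube in $\bR^N$ and $\nabla^2\Phi\ge I/(2\kappa)$. Each
$\mu_{\lambda,y}\propto e^{\tr(yU\lambda U^*)}dU$ is a weak tilt under
which $\Cov(\pi X)\le2I$.
\end{enumerate}
In particular, irregularity of $U$ is negligible under $\gamma_\kappa$.
\end{Lem}

\begin{proof}
Put $R=N^{1/20}$. Suppose that $\kappa\le0$. Take a smooth convex $\psi$
with $\psi(t)=t^2/2$ for $|t|\le R$ and $|\psi'|\le2R$. Let
$\phi=\alpha\sum_i\psi(X_{ii})$. The probability measure proportional to
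$e^\phi\gamma_0$ agrees with $\gamma_\kappa$ after conditioning on
$\max|X_{ii}|\le R$, and the complement of this event is negligible for
both. By \eqref{cond} we may take $\tilde\mu_\lambda\propto e^\phi dU$.
With $y=\diag(\alpha\psi'(X_{ii}))$, we have $\nabla\phi=[y,X]$ and, as
$\alpha\le0$,
\[
\partial_B^2\phi\le\tr(y[B,[B,X]])\le4\|y\|\|X\||B|^2 .
\]
Since $\|y\|\|X\|\le CN^{11/20}$, this is a weak tilt.

Suppose that $\kappa>0$. Write $X=G+y$, with $G\sim\gamma_0$ and an
independent diagonal $y\sim N(0,\kappa I)$. Conditioning on $\|y\|\le R$
changes the law negligibly. It gives the mixture in (2), with
\[
\Phi(y)=\frac12\Bigl(1+\frac1\kappa\Bigr)|y|^2
-\log\int e^{\tr(yU\lambda U^*)}dU+\text{const}.
\]
As above, $\mu=\mu_{\lambda,y}$ is a weak tilt with $b=[y,X]$. It remains
to show that $\Cov_\mu(\pi X)\le(1+o(1))I$ uniformly in $\lambda$ and $y$.

Let $f=\tr(ZX)$, where $Z\in\cH$, $\tr Z=0$ and $|Z|=1$. Then
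$\nabla f=[Z,X]$, so $\Var_\mu f\le C$ by \eqref{BE}. The function
$\partial_bf=\ip{[y,X]}{[Z,X]}$ has gradient of length at most
$C\|y\|\|X\|^2$. Here, when the derivative falls on the second factor, we
use $\|[Z,[B,X]]\|_1\le4\|X\||B|$. Thus $\Var_\mu\partial_bf=o(N^2)$, and
\eqref{IBP} with $g=f-\mu f$ gives
\begin{equation}\label{var}
\beta N\Var_\mu f=\mu|[Z,X]|^2+o(N).
\end{equation}
Taking $g=1$ in \eqref{IBP} gives
$\beta N(\mu X^r-N^{-1}\tr(\lambda^r)I)=\mu[b,X^r]$. Hence
$\|\mu X\|=o(\sqrt N)$ and $\|\mu X^2-\frac{\beta N}2I\|=o(N)$.

First let $Z$ be supported on the entries $(i,j)$ and $(j,i)$, where
$i\ne j$. In the identity $|[Z,X]|^2=2\tr(Z^2X^2)-2\tr(ZXZX)$, the last
term involves only four entries of $X$, and so has mean $o(N)$. Therefore
$\Var_\mu f=1+o(1)$. Invariance under conjugation by diagonal sign
matrices gives $\mu X_{ij}=0$, so $\mu|X_{ij}|^2=\beta/2+o(1)$. Now let
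$Z=\diag(z_i)$. Then
\[
\mu|[Z,X]|^2=\sum_{i\ne j}(z_i-z_j)^2\mu|X_{ij}|^2=\beta N+o(N),
\]
and \eqref{var} gives $\Var_\mu f=1+o(1)$ again. As $\tr X$ is constant
under $\mu$, the proof is complete.
\end{proof}

\begin{Lem}\label{fluct}
Let $S^\circ(U)=S(U)-\mu_\lambda S$. There is $\sigma>0$ such that, as
$N\to\infty$, we have $\bP(N|S^\circ(U)|^2\ge\sigma)\to1$, and
$N\ip{S^\circ(U)}{S^\circ(U')}\to0$ in probability.
\end{Lem}

\begin{proof}
By Lemma \ref{mixture} and \eqref{W2}, we can couple $U$ with a Haar
matrix $V$, independent of $\lambda$, so that $\E|U-V|^2\le CN^{1/8}$.
Put $\hat S=S-\E S(V)$. Conditional centering contracts $L^2$, so
\eqref{S2} gives $\E|S^\circ(U)-\hat S(V)|^2\le CN^{-9/8}$. Also
$\E|\hat S(V)|^2\le C/N$. It is therefore enough to treat $\hat S(V)$ and
$\hat S(V')$ for independent Haar matrices.

Obtain the first two columns of $V$ by normalizing $g$ and $g'-\theta g$,
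where $g,g'$ are independent standard Gaussian vectors and $\theta$ is
the Gram--Schmidt coefficient. Then $S_{12}$ is
$N|g|^{-2}|g'-\theta g|^{-2}$ times the empirical covariance of
$|g_i|^2$ and $|g_i'-\theta g_i|^2$. Both $\theta$ and the empirical
covariance of $|g_i|^2$ and $g_i\bar g_i'$ are $O(N^{-1/2})$ in
probability. So deleting $\theta$ changes the former covariance by
$O(1/N)$ in probability. By the central limit theorem, $N^{3/2}S_{12}$
has a nondegenerate normal limit. All off-diagonal entries have the same
law, so $\E|\hat S(V)|^2\ge1/(CN)$.

Finally, \eqref{BE} and \eqref{S2} give $\Var|\hat S(V)|\le CN^{-9/4}$
and, after conditioning on $V'$,
$\E\ip{\hat S(V)}{\hat S(V')}^2\le CN^{-13/4}$. Both claims follow.
\end{proof}

\section{Markov approximation of the sampled eigenvalues}

In proving Theorem \ref{upper} we may assume that $N$ is large and that
$m=n-1\le N^2/C$, since $H^2\le2$. We may also replace $\Xi^c(t_j)$ by
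$X_j=\Xi^c(t_j)/\sqrt{ct_j}$. The $X_j$ form a Markov chain. Each pair
$(X_j,X_{j+1})$ is exchangeable, and has the law of
\[
\bigl(X,\ (aX+W)/\sqrt{1+a^2}\bigr),\qquad a^2=t_j/(t_{j+1}-t_j),
\]
with $X,W$ independent of law $\gamma_\kappa$. Let $k(x,\cdot)$ be the
density of $\lambda(X_{j+1})$ given $X_j=x$. It is smooth and positive on
the open Weyl chamber. Put
\[
\bar k(\lambda,\cdot)=\E[k(X,\cdot)\mid\lambda],\qquad
\ell(x,\cdot)=k(x,\cdot)/\bar k(\lambda(x),\cdot).
\]
These objects depend on $j$ through $a$. All estimates below are uniform
in $a>0$. An integral with no indicated measure is a Lebesgue integral
over the chamber.

There are three steps. The first reduces the problem to one transition.

\begin{Lem}\label{walk}
Suppose that for each $j$ there is $0\le\tilde\ell\le\ell$ such that
\[
\E\int(\ell-\tilde\ell)(X,\cdot)\bar k(\lambda,\cdot)\le\eps,\qquad
\E\Bigl(\int\tilde\ell(X,\cdot)\tilde\ell(X',\cdot)
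\bar k(\lambda,\cdot)\Bigr)^m\le A.
\]
Then $H(P_{\mathbf t},P^*_{\mathbf t})^2\le2(A-1)+12m\eps$.
\end{Lem}

\begin{proof}
Let $\E^*$ refer to the following experiment. Draw the spectra
$(\lambda_j)$ from $P^*_{\mathbf t}$. Given them, draw all the matrices
$x_j,x_j'$ independently, each from $\gamma_\kappa$ conditioned on its
spectrum $\lambda_j$. Then $z_j=(x_j,x_j')$ is a Markov chain, and each
$z_j$ has the law of $(X,X')$.

Take the density of $(X_j,X_{j+1})$ relative to the product of its
marginals, and divide it by the corresponding density of the two spectra.
Call this symmetric function $r_j$. Its average over $y$ with given
spectrum $\eta$ is $\ell(x,\eta)$, and
\[
F:=\frac{dP_{\mathbf t}}{dP^*_{\mathbf t}}
=\E^*\Bigl[\prod_{j=1}^mr_j(x_j,x_{j+1})\Bigm|(\lambda_j)\Bigr].
\]
Define $\tilde F\le F$ by replacing $r_j$ with
\[
\tilde r_j(x,y)=r_j(x,y)\,(\tilde\ell/\ell)(x,\lambda(y))\,
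(\tilde\ell/\ell)(y,\lambda(x)).
\]
Under the law of $(X_j)$, each of the $2m$ new factors lies in $[0,1]$
and has mean at least $1-\eps$. Hence $\E^*(F-\tilde F)\le2m\eps$.

We have $\E^*\tilde F^2=\E^*\prod_jR_j$, where
$R_j=\tilde r_j(x_j,x_{j+1})\tilde r_j(x'_j,x'_{j+1})$. Let
$\omega(X,X')$ be the integral in the second hypothesis. Then
$\E^*[R_j|z_j]\le\omega(z_j)$ and $\E^*[R_j|z_{j+1}]\le\omega(z_{j+1})$.
For $f,g\ge0$ and $\theta=(j-1)/(m-1)$, two applications of H\"older's
inequality give
\begin{align*}
\E^*[g(z_j)R_jf(z_{j+1})]
&\le(\E\, g^{1/\theta}\omega)^\theta
(\E f^{1/(1-\theta)}\omega)^{1-\theta}\\
&\le A^{1/m}\|g\|_{L^{m/(j-1)}}\|f\|_{L^{m/(m-j)}},
\end{align*}
with supremum norms in the endpoint cases. So the operator
$T_jf=\E^*[R_jf(z_{j+1})|z_j]$ maps $L^{m/(m-j)}$ to $L^{m/(m-j+1)}$ with
norm at most $A^{1/m}$. Thus
$\E^*\tilde F^2=\|T_1\cdots T_m1\|_{L^1}\le A$. We conclude from
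$H^2\le2\E^*(F-\tilde F)+2\E^*(\tilde F-1)^2$.
\end{proof}

The second step shows that one transition depends only weakly on the
eigenvectors. For fixed $\lambda$, regard $k$ as a function of $U$, and
let $\mathcal I_x$ be the nonnegative operator on the Lie algebra defined
by
\[
\ip B{\mathcal I_xB}=\int(\partial_B\log k(x,\cdot))^2k(x,\cdot).
\]

\begin{Lem}\label{score}
We have $|\mathcal I_X|\le C/N+e(X)$, where $0\le e\le N^C$ and $e(X)$ is
negligible. The variable $\int k(X,\cdot)1_{\{\ell(X,\cdot)>2\}}$ is also
negligible.
\end{Lem}

\begin{proof}
The scale factor $\sqrt{1+a^2}$ affects neither claim, so we omit it. For
an operator $\Sigma$ on $\cH$, write
$\Sigma^V=\mathrm{Ad}_V^{-1}\Sigma\,\mathrm{Ad}_V$, where
$\mathrm{Ad}_Vx=VxV^*$. Let $\Pi\Sigma$ be the average of $\Sigma^V$ over
all diagonal orthogonal ($\beta=1$) or diagonal unitary ($\beta=2$)
matrices $V$. Put $\rho=\min\{1,1+\kappa\}/4$.

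Let $\Sigma_s\ge2\rho I$ be a smooth family of covariances, and let $k_s$
be the density of the spectrum of $N(ax,\Sigma_s)$. Let
$Y=V\eta V^*$ have law $N(ax,\Sigma_s-\rho I)$. We claim that, for
$p\ge2$,
\begin{equation}\label{sc}
\int|\partial_s\log k_s|^pk_s\le C_p\,\E|\Pi(\dot\Sigma_s^V)|^p .
\end{equation}
Indeed, take a bounded test function $f$, and set
$\hat f(y)=\E f(\lambda(y+\sqrt\rho\,G))$ with an independent
$G\sim\gamma_0$. The heat equation gives
$\int f\partial_sk_s=\frac12\E\ip{\dot\Sigma_s}{\nabla^2\hat f(Y)}$. The
function $\hat f$ is conjugation invariant, and diagonal conjugations fix
$\eta$. Hence
\begin{align*}
\int f\partial_sk_s
&=\tfrac12\E\ip{\Pi(\dot\Sigma_s^V)}{\nabla^2\hat f(\eta)}\\
&=\tfrac1{2\rho}\E\bigl[f(\lambda(\eta+\sqrt\rho\,G))
\ip{\Pi(\dot\Sigma_s^V)}{G\otimes G-I}\bigr].
\end{align*}
The argument of $f$ has density $k_s$. The $L^p$ norm of a centered
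Gaussian quadratic form is at most $C_p$ times the Hilbert--Schmidt norm
of its matrix. So \eqref{sc} follows by H\"older's inequality and
duality.

Diagonal conjugations act trivially on diagonal matrices. On the
$\beta$-dimensional spaces $\cH_{kl}$ of matrices supported on $(k,l)$
and $(l,k)$, $k<l$, they act by inequivalent nontrivial irreducible
representations. Since $\pi^V=\sum_i(V^*E_{ii}V)^{\otimes2}$, where
$E_{ii}$ is a matrix unit, it follows that
\begin{equation}\label{avg}
\Pi(\pi^V)=\mathcal E(S(V)+J).
\end{equation}
Here $\mathcal E(K)$ acts as $K$ on the diagonal and as the scalar
$2K_{kl}/\beta$ on $\cH_{kl}$. Note that $|\mathcal E(K)|^2\le3|K|^2$.

Conjugating $x$ by $e^{sB}$ has the same effect on $k$ as taking
$\Sigma_s=I+\kappa\pi^{e^{sB}}$. For this family, \eqref{avg} gives
$\Pi(\dot\Sigma_0^V)=\kappa\mathcal E(\partial_BS(V))$. By \eqref{sc},
\[
\mathcal I_X\le C\,\E[DS(V)^*DS(V)\mid X],\qquad
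|\mathcal I_X|\le C\,\E[\|DS(V)\|_4^2\mid X].
\]

For the second claim we use another family. Let $\pi_1$ be the projection
onto multiples of the identity, and put
\[
\pi_0=\pi_1+\tfrac2{\beta N}I,\qquad
\Sigma_s=I+\kappa(s\pi+(1-s)\pi_0),\quad 0\le s\le1.
\]
Then $k_1=k$, while $k_0$ depends on $x$ only through its spectrum. As
$\mathcal E(J)-\pi_0=-\frac2{\beta N}\pi$, we have
$|\Pi(\dot\Sigma_s^V)|\le C(|S(V)|+N^{-1/2})$.

Now take $x=X$. The traceless part of $Y$ is then distributed as a
multiple of that of a $\gamma_{\kappa_s}$ matrix, where
\[
\kappa_s=\frac{\kappa(a^2+s)}{a^2+1-\rho+2\kappa(1-s)/(\beta N)}.
\]
The value $s=1$ also covers the matrix $Y$ of the first family. These
numbers stay in a compact subset of $(-1,\infty)$ independent of $a$ and
$s$. So $V$ is regular outside a negligible event, by Lemma
\ref{mixture}. The first claim now follows from \eqref{S3}.

For the second, integrate $\partial_sk_s^{1/p}$ and use \eqref{sc} and
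\eqref{S1}:
\[
\E\int|k^{1/p}-k_0^{1/p}|^p\le C_pN^{-p/2}.
\]
By the triangle inequality in $L^p(\mu_\lambda)$, the same bound holds
with $\bar k$ in place of $k$. On $\{\ell>2\}$ we have
$k\le C_p|k^{1/p}-\bar k^{1/p}|^p$. Since $p$ is arbitrary, the claim
follows.
\end{proof}

The third step turns a derivative bound into an exponential moment.

\begin{Lem}\label{expo}
Let $v$ be a measurable map from $\cH$ to a separable real Hilbert space,
whose coordinates in some orthonormal basis are smooth in $U$ for fixed
$\lambda$. Suppose that $|v|\le2$, that $|\mu_\lambda v|$ is negligible,
and that $\|Dv\|_4^2\le C/N+e$ with $e$ as in Lemma \ref{score}. Then
there are a constant $C_1$ and a function $\chi:\cH\to[0,1]$, with
$1-\chi(X)$ negligible, such that
\[
\E\bigl[\chi(X)\chi(X')e^{m\ip{v(X)}{v(X')}}\bigr]\le1+C_1m^2N^{-4}
\qquad(1\le m\le N^2/C_1).
\]
\end{Lem}

\begin{proof}
We first construct, conditionally on $\lambda$ and on an enlarged
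probability space, a Brownian stochastic integral such that
\begin{equation}\label{rep}
v(X)=\int Z_t\,dw_t+e_1,\qquad \int\|Z_t\|_4^2\,dt\le CN^{-2}+e_2,
\end{equation}
with $|e_1|$ and $e_2$ negligible. For atypical $\lambda$ take $Z=0$. For
typical $\lambda$, a maximal coupling allows us to replace $\mu_\lambda$
by $\tilde\mu_\lambda$. The variables $|\tilde\mu_\lambda v|$ and
$\tilde\mu_\lambda e$ remain negligible.

For a weak tilt $\mu$, let $(U_t)_{0\le t\le1}$ be the stationary
diffusion with generator $\frac12(\Delta+\nabla\phi\cdot\nabla)$ and
semigroup $\mathsf P_s$. The derivative formula \cite[Chapter 2]{Wang}
states that $D\mathsf P_sv(u)=\E_u[Dv(U_s)\mathcal W_s]$, where the damped
parallel transport $\mathcal W_s$ has norm at most $e^{-Ns/10}$ by our
curvature bound. In particular,
$|\mathsf P_1v-\mu v|\le N^Ce^{-N/10}$. It\^o's formula for
$\mathsf P_{1-t}v(U_t)$ writes $v(U_1)-\mathsf P_1v(U_0)$ as a stochastic
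integral with
\[
\int_0^1\|Z_t\|_4^2\,dt\le
\int_0^1e^{-Ns/5}\bigl(C/N+(\mathsf P_se)(U_{1-s})\bigr)ds .
\]
The first term contributes at most $5CN^{-2}$, and the second has mean at
most $\mu e$. This proves \eqref{rep} if $\kappa\le0$.

If $\kappa>0$, it remains to represent $\bar v(y)=\mu_{\lambda,y}v$. Its
derivative in direction $z$ is the covariance of $v$ and $\tr(zX)$ under
$\mu_{\lambda,y}$. By Lemma \ref{mixture} and \eqref{BE}, for every
vector $f$,
\[
|D\bar v^*f|^2\le2\Var_{\mu_{\lambda,y}}\ip vf
\le\frac{10}N\mu_{\lambda,y}|Dv^*f|^2 .
\]
Hence $\|D\bar v\|_4^2\le CN^{-2}+\mu_{\lambda,y}e$. By Caffarelli's
theorem \cite{Caf}, a probability density $e^{-\Phi}$ on a convex set
with $\nabla^2\Phi\ge I/(2\kappa)$ is the image of the standard Gaussian
law under a $\sqrt{2\kappa}$-Lipschitz map $\mathcal T$. Take
$y=\mathcal T(w_1)$. The Clark--Ocone formula represents
$\bar v(y)-\tilde\mu_\lambda v$ with the integrand
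$\E[D(\bar v\circ\mathcal T)(w_1)\mid w_t]$, which satisfies the bound in
\eqref{rep}. Following this integral by the previous construction for
$\mu_{\lambda,y}$ proves \eqref{rep}.

Stop the integral when $\int\|Z_t\|_4^2dt$ reaches $(C+1)N^{-2}$. Call
its terminal value $\zeta$, and let $K=\int Z_tZ_t^*dt$ up to the same
time, so that $|K|\le(C+1)N^{-2}$. The event
$E=\{|v(X)-\zeta|\le N^{-4}\}$ has negligible complement. Put
$\chi(X)=\bP(E|X)$.

For continuous Hilbert-valued martingales and $p\ge2$, the
Burkholder--Davis--Gundy inequality in $L^p$ holds with constant
$C\sqrt p$ \cite{Dav,KS}. Applying it first to $\zeta$ and then to its
conditionally independent copy $\zeta'$, we get
\[
\|\ip\zeta{\zeta'}\|_{L^p}\le C\sqrt p\,\|K^{1/2}\zeta'\|_{L^p}
\le Cp\,\|(\tr KK')^{1/2}\|_{L^p}\le CpN^{-2}.
\]
As $\E\ip\zeta{\zeta'}=0$, the exponential series gives
$\E e^{m\ip\zeta{\zeta'}}\le1+Cm^2N^{-4}$ for $m\le N^2/C_1$. On
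$E\cap E'$ we have $\ip{v(X)}{v(X')}\le\ip\zeta{\zeta'}+5N^{-4}$, and the
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose a smooth $\tau$ with $\tau(s)=s$ on $[0,2]$, $0\le\tau'\le1$, and
$\tau$ constant on $[3,\infty)$. Define the $L^2$-valued map
\[
v(x)=\bigl(\tau(\ell(x,\cdot))-1\bigr)\bar k(\lambda(x),\cdot)^{1/2}.
\]
Its coordinates in a basis of continuous functions with compact support
in the open chamber are smooth in $U$. We have $|v|\le2$ and
$Dv^*Dv\le3\mathcal I_x$. Since $0\le\mu_\lambda\tau(\ell)\le
\mu_\lambda\ell=1$,
\[
|\mu_\lambda v|^2\le\mu_\lambda\int(\ell-\tau(\ell))\bar k
\le\mu_\lambda\int k1_{\{\ell>2\}}.
\]
By Lemma \ref{score}, we can therefore apply Lemma \ref{expo}.

Put $\tilde\ell(x,\cdot)=\chi(x)\tau(\ell(x,\cdot))$. The first
hypothesis of Lemma \ref{walk} holds with $\eps=N^{-4}$. Because
$\int\tau(\ell)\bar k\le1$,
\[
0\le\int\tau(\ell(X,\cdot))\tau(\ell(X',\cdot))\bar k
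\le1+\ip{v(X)}{v(X')}.
\]
As $\chi^m\le\chi$, the second hypothesis holds with
$A=1+C_1m^2N^{-4}$. Lemma \ref{walk} gives $H^2\le Cm^2N^{-4}$.
\end{proof}

\section{Conditional dependence of the past and the future}

We begin by letting $h\downarrow0$ with $N$ and $m$ fixed. Record the
spectrum of $X=\Xi^c(1)/\sqrt c$, and the $m$ successive increments of
$\Lambda^c$ on each side of time $1$, divided by $\sqrt{ch}$. Given $X$,
the corresponding matrix increments converge in law to independent
$\gamma_\kappa$ matrices. The spectrum of $X$ is almost surely simple,
and its derivative in direction $W$ is the diagonal of $U^*WU$. So under
$P_{m,h}$ the recorded increments converge to vectors
$\xi_1^\pm,\dots,\xi_m^\pm$ which, given $X$, are independent centered
Gaussian with covariance
\[
\Gamma=I+\kappa\Theta^T\Theta=I+\kappa(S(U)+J).
\]
Under $P^\perp_{m,h}$ the limit is the same, except that the $\xi_j^+$
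have the covariance $\Gamma'$ built from $U'$. Call the two limit laws of
$(\lambda,\xi^-,\xi^+)$ $P$ and $P^\perp$. By lower semicontinuity,
$\delta_N(m)\ge d(P,P^\perp)$.

The eigenvalues of $\Gamma$ lie between $1$ and $1+\kappa$. Put
\[
\bar\Gamma=\E[\Gamma|\lambda],\qquad
A^\pm=\sum_{j=1}^m\bigl(\xi_j^\pm(\xi_j^\pm)^T-\bar\Gamma\bigr),
\qquad T=\ip{A^-}{A^+}.
\]
By \eqref{S1} and Lemma \ref{mixture}, the event
\[
\Omega=\bigl\{\|\Gamma-\bar\Gamma\|_4+\|\Gamma'-\bar\Gamma\|_4
\le CN^{-3/4}\bigr\}
\]
has negligible complement. On $\Omega$, the Hilbert--Schmidt norms of
these two differences are at most $CN^{-1/2}$.

Given $(\lambda,U,U')$, let $\Gamma_s=(1-s)\Gamma'+s\Gamma$. Let $F(s,t)$
be the mean of $\sin(\theta T)$ when the $\xi_j^-$ have covariance
$\Gamma_s$ and the $\xi_j^+$ have covariance $\Gamma_t$.

\begin{Lem}\label{sine}
On $\Omega$, for $1\le m\le N^2$, $\theta>0$ and $s,t\in[0,1]$,
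\[
\partial_s\partial_tF(s,t)\ge\theta m^2|\Gamma-\Gamma'|^2-C\theta^2m^3.
\]
\end{Lem}

\begin{proof}
Expectations here are conditional on $(\lambda,U,U')$. Write
$\xi_j^-=Rg_j$, with $R=\Gamma_s^{1/2}$ and standard Gaussian $g_j$, and
treat $\xi_j^+$ likewise. The formula
$\dot R=\int_0^\infty e^{-uR}(\Gamma-\Gamma')e^{-uR}du$ gives
$\|\dot R\|_4\le CN^{-3/4}$. Also $\|R\|_4\le CN^{1/4}$. On symmetric
matrices, $\sum_jg_jg_j^T$ has covariance $2mI$. Hence $A=A^-$ and its
derivative $\dot A$ in $s$ satisfy
\begin{equation}\label{mom}
\begin{aligned}
\E A&=m(\Gamma_s-\bar\Gamma),&|\Cov A|&\le2m\|R\|_4^4\le CmN,\\
\E\dot A&=m(\Gamma-\Gamma'),&
|\Cov\dot A|&\le8m\|R\|_4^2\|\dot R\|_4^2\le Cm/N.
\end{aligned}
\end{equation}
Since $m\le N^2$, we get $|\E A^{\otimes2}|\le CmN$ and
$|\E\dot A^{\otimes2}|\le Cm^2/N$. The same holds for $A^+$. Independent
random vectors satisfy
$\E\ip{Y_1}{Y_2}^2\le|\E Y_1^{\otimes2}|\,|\E Y_2^{\otimes2}|$. Writing
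derivatives as subscripts, we deduce that
\[
\E T^2\le Cm^2N^2,\qquad \E T_s^2+\E T_t^2\le Cm^3,\qquad
\E T_{st}^2\le Cm^4/N^2 .
\]
Moreover, $\E T_{st}=m^2|\Gamma-\Gamma'|^2$. Now
\[
\partial_s\partial_tF
=\theta\,\E[T_{st}\cos\theta T]-\theta^2\E[T_sT_t\sin\theta T].
\]
The claim follows from $|1-\cos x|\le|x|$ and the Cauchy--Schwarz
inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The function $\delta_N$ is nondecreasing. For $m=1$ and any $N\ge2$, the
mean of $T$ is $0$ under $P^\perp$ and $\kappa^2\E|S^\circ|^2$ under $P$.
The latter is positive, because $\kappa\ne0$, $S$ is not constant, and
$\mu_\lambda$ has a positive density. Thus $\delta_N(1)>0$. For the first
assertion, we may therefore assume that $N$ is large and $m\le N^2$.

As $U$ and $U'$ are exchangeable, the means of $\sin(\theta T)$ under $P$
and $P^\perp$ differ by
\[
\tfrac12\E\bigl[F(1,1)-F(1,0)-F(0,1)+F(0,0)\bigr].
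\]
Lemma \ref{fluct} gives
$\E[|\Gamma-\Gamma'|^2;\Omega]\ge\sigma\kappa^2/N$. Take
$\theta=\eps/(mN)$ and integrate Lemma \ref{sine} over $[0,1]^2$. This
yields
\[
2d(P,P^\perp)\ge\tfrac12(\eps\sigma\kappa^2-C\eps^2)\frac m{N^2}
-2\bP(\Omega^c).
\]
A small fixed $\eps$ proves the first assertion.

Finally, let $N\to\infty$ and $m/N^2\to\infty$. The first line of
\eqref{mom} holds for every $m$. It shows that, on $\Omega$, the
conditional variance of $T$ is at most $C(m^2N^2+m^3)=o(m^4/N^2)$ under
either law. So, up to an error tending to zero in probability, $NT/m^2$
equals $\kappa^2N|S^\circ(U)|^2$ under $P$, and
$\kappa^2N\ip{S^\circ(U)}{S^\circ(U')}$ under $P^\perp$. By Lemma
\ref{fluct}, the probability of $\{NT/m^2\ge\sigma\kappa^2/2\}$ tends to
$1$ under $P$ and to $0$ under $P^\perp$. Hence $\delta_N(m)\to1$.
\end{proof}

\end{document}
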